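\documentclass[reqno,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\bbe}{{\boldsymbol \beta}}
\newcommand{\bet}{{\boldsymbol \eta}}
\newcommand{\bxi}{{\boldsymbol \xi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Detection Thresholds\\ in the Spiked Rectangular Models}
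\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jung, Chung, and Lee showed that an entrywise transformation lowers the detection threshold of principal component analysis in spiked rectangular models with non-Gaussian noise. In the spiked covariance model the transformed signal depends on the transformed noise, and they control this dependence with local laws and resolvent expansions. We give a short proof that uses neither. The component of the data along the spike is uncorrelated with the remaining components, and one leave-one-out identity shows that this is enough. The only inputs from random matrix theory are the Marchenko--Pastur law and the limit of the norm of an i.i.d.\ matrix. The proof covers the additive and the multiplicative model together, under weaker assumptions. It also reduces the central limit theorem for linear spectral statistics to the null case without interpolation.
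\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question in high-dimensional statistics is how strong a rank-one signal must be before it shows in the spectrum of the data. Jung, Chung, and Lee \cite{JCL21} studied it for two models built from an $M\times N$ noise matrix $X$ with entries of variance $N^{-1}$, unit vectors $\bu$ and $\bv$, and a signal-to-noise ratio (SNR) $\lambda$:
\begin{itemize}
\item the \emph{additive model} $Y=X+\sqrt{\lambda}\,\bu\bv^T$;
\item the \emph{multiplicative model} $Y=(I+\lambda\bu\bu^T)^{1/2}X=X+\gamma\bu\bu^TX$, where $\gamma=\sqrt{1+\lambda}-1$.
\end{itemize}
When $M/N\to d_0$, principal component analysis (PCA) sees the signal for $\lambda>\sqrt{d_0}$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP}. The main theorem of \cite{JCL21} is that, for non-Gaussian noise, applying a suitable function $q$ to the entries of $\sqrt N Y$ moves the transition to an explicit smaller SNR.

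The hard case is the multiplicative model \cite[Theorem 3.3]{JCL21}. There the transformed matrix is close to
\[
W=Q+c\,\bu\bu^TX,\qquad Q_{ij}=N^{-1/2}q(\sqrt N X_{ij}),
\]
for a constant $c$, so the perturbation depends on $Q$. The original proof reduces the eigenvalue equation to a rank-two system with coefficients such as $\langle\bu,X(Q^TQ-z)^{-1}X^T\bu\rangle$. It evaluates them entry by entry, using a linearization, the isotropic local Marchenko--Pastur law, and repeated resolvent expansions. We show that none of these coefficients has to be computed.

\subsection{Main contributions}

\begin{itemize}
\item We prove both theorems on the improved PCA \cite[Theorems 3.2 and 3.3]{JCL21}, with almost sure convergence, from one lemma about one quadratic form. The noise need not be symmetric, the spike may be deterministic, and the critical SNR is included.
\item The same lemma gives the central limit theorem (CLT) for the linear spectral statistics (LSS) of both spiked models \cite[Theorem 4.4]{JCL21}. As in \cite{JCL21}, the CLT for pure noise is taken as known.
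\end{itemize}

The idea is to compare $W$ not with $Q$ but with $B=(I-\bu\bu^T)Q$, the part of $W$ that the spike does not touch. With $\by=W^T\bu$,
\[
W^TW=B^TB+\by\by^T,
\]
so an outlier is a solution of the scalar equation $\by^T(z-B^TB)^{-1}\by=1$. The vector $\by$ is not independent of $B$. However, $\E[y_jQ_j]$ is parallel to $\bu$, where $Q_j$ is the $j$-th column of $Q$. Hence $y_j$ is \emph{uncorrelated} with the $j$-th column $\bb_j$ of $B$.

To use this, let $G=(B^TB+t)^{-1}$ with $t>0$. Schur's formula gives
\[
\by^TG\by=\sum_j G_{jj}\,y_j\,(y_j-\bb_j^T\bbe_j),
\]
where $\bbe_j$ is the ridge regression estimator computed without the $j$-th sample. Every $G_{jj}$ is close to the same constant, and $\E[y_j\bb_j^T\bbe_j]=0$. So the quadratic form has the limit it would have for an independent $\by$, and the effective SNR is $\lim\E\|\by\|^2-1$. All probabilistic estimates on $G$ are made where $\|G\|\le 1/t$ holds trivially, and analyticity carries the limit to the right of the spectrum.

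\subsection{Related works}

Entrywise transformations were introduced for spiked Wigner matrices in \cite{LKZ,PWBM}. Our Taylor expansion step follows \cite{PWBM,JCL21}. For the additive model, the usual route to the transition is the $2\times2$ determinant of Benaych-Georges and Nadakuditi \cite{BGN}; see \cite{Feldman,GKKMZ} for more general transformations. The sequel \cite{JCL23} extends \cite{JCL21} to finite rank, and again treats the multiplicative model by linearization and local laws. A general theory of spikes for independent samples with dependent coordinates is due to Wang, Wu, and Fan \cite{WWF}, and anisotropic local laws for such samples appear in \cite{FMPW,MM}. These results go far beyond what is needed here, and we use none of them.

Our ingredients have precedents. Separating the coordinate along the spike is classical for Gaussian data, where $\by$ and $B$ are independent; see Paul \cite{Paul} and Nadler \cite{Nadler}. Noiry \cite{Noiry} locates outliers through the spectral measure in the direction of the spike. Leave-one-out identities and martingale bounds are standard tools for resolvents \cite{BMP,BSbook}. The closest antecedent of our Lemma \ref{lem:key} is in the theory of misspecified ridge regression, where Bartlett, Montanari, and Rakhlin \cite{BMR} and Patil and Du \cite{PD} treat a residual that is uncorrelated with the features but depends on them. Our contribution is to reduce the theorems of \cite{JCL21} to this principle, and to prove the version required directly.

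The shift of the LSS caused by a spike was computed for spiked population models in \cite{WSY} and for complex Gaussian models in \cite{PMC}. The optimization of the test function comes from \cite{CL,JCL21}. For recent progress on weak detection with non-Gaussian noise, see \cite{CHL}.

\subsection{Organization of the paper}

Section \ref{sec:prelim} defines the models and lists the classical results we use. Section \ref{sec:pca} states the theorems on PCA, and Section \ref{sec:weak} the theorem on the LSS. Section \ref{sec:conclusion} concludes. Complete proofs are in Appendices \ref{app:pca} and \ref{app:clt}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the model}

Throughout, $M/N\to d_0\in(0,\infty)$, $d_\pm=(1\pm\sqrt{d_0})^2$, and $K=\min(M,N)$. The squared singular values of an $M\times N$ matrix $Z$ are $\mu_1(Z)\ge\dots\ge\mu_K(Z)$, and $Z_j$ is its $j$-th column. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the largest absolute entry of a vector, and $\|\xi\|_{L^p}=(\E|\xi|^p)^{1/p}$.

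\begin{defn}[Noise matrix]
An $M\times N$ matrix $X$ is a \emph{noise matrix} if its entries are independent, real, and centered, with variance $N^{-1}$ and $\|X_{ij}\|_{L^p}\le C_pN^{-1/2}$ for every $p<\infty$.
\end{defn}

\begin{defn}[Spiked models]
Let $X$ be a noise matrix and $\lambda\ge0$. Let the spikes $\bu\in\R^M$ and $\bv\in\R^N$ be independent of $X$, as sequences in $N$. The \emph{additive model} is $Y=X+\sqrt\lambda\,\bu\bv^T$ and the \emph{multiplicative model} is $Y=(I+\lambda\bu\bu^T)^{1/2}X$. We set $\gamma=\sqrt{1+\lambda}-1$.
\end{defn}

\subsection{The spectrum of the noise}

For a noise matrix $X$, the following hold almost surely.
\begin{itemize}
\item[(F1)] The empirical spectral measure of $X^TX$ converges weakly to the Marchenko--Pastur law
\[
\nu_{d_0}=(1-d_0)_+\,\delta_0+\frac{\sqrt{(x-d_-)(d_+-x)}}{2\pi x}\,\mathbf 1_{(d_-,d_+)}(x)\,\dd x .
\]
\item[(F2)] $\|X\|^2\to d_+$.
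\item[(F3)] $\liminf\mu_K(X)\ge d_-$.
\end{itemize}
See \cite[Chapters 3 and 5]{BSbook}. For entries that are not identically distributed, (F2) and (F3) can also be read from \cite[Theorem 2.10]{BEKYY}. The theorems on the improved PCA use only (F1) and (F2), and only for i.i.d.\ entries.

The function
\[
J(\theta)=(1+\theta)\Big(1+\frac{d_0}{\theta}\Big)
\]
maps $\{|\theta|>\sqrt{d_0}\}$ conformally onto $\C\setminus[d_-,d_+]$, and $[\sqrt{d_0},\infty)$ increasingly onto $[d_+,\infty)$. Let $\theta(z)$ be its inverse. The usual formula for the Stieltjes transform then reads
\begin{equation}\label{eq:stieltjes}
\int\frac{\dd\nu_{d_0}(x)}{z-x}=\frac1{1+\theta(z)},\qquad z\in\C\setminus[0,d_+].
\end{equation}

\subsection{Linear spectral statistics}\label{subsec:lss}

This subsection is needed only for Section \ref{sec:weak}. For a real function $f$ that is analytic near $[d_-,d_+]$, let
\[
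L_Z(f)=\sum_{i=1}^Kf(\mu_i(Z))-N\int_{(0,\infty)}f\,\dd\nu_{M/N},\qquad
\tau_\ell(f)=\frac1\pi\int_0^\pi f\big(1+d_0+2\sqrt{d_0}\cos\varphi\big)\cos(\ell\varphi)\,\dd\varphi .
\]
Suppose that $X$ is a noise matrix with $N^2\E X_{ij}^4=w_4$ for all $i,j$. If $d_0>1$, so that $0$ is an eigenvalue of $XX^T$, suppose also that $f$ is analytic near $[0,d_+]$. The CLT for pure noise \cite{BS04,LP}, \cite[Theorem 2.1]{ZBY} states that $L_X(f)\Rightarrow\mathcal N(m_0(f),V(f))$, where
\begin{equation}\label{eq:null}
m_0(f)=\frac{f(d_-)+f(d_+)}4-\frac{\tau_0(f)}2+(w_4-3)\tau_2(f),\qquad
V(f)=(w_4-1)\tau_1(f)^2+\sum_{\ell\ge2}2\ell\,\tau_\ell(f)^2 .
\end{equation}

\section{Main Result I - Improved PCA}\label{sec:pca}

\subsection{Improved PCA}

\begin{assump}\label{assump}
The spikes satisfy $\|\bu\|,\|\bv\|\to1$ almost surely. For some $\delta>0$, almost surely for large $N$,
\[
\sqrt N\|\bu\|_\infty\|\bv\|_\infty\le N^{-\delta}\quad\text{(additive model)},\qquad
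\|\bu\|_\infty\le N^{-\delta}\quad\text{(multiplicative model)}.
\]
The variables $\sqrt NX_{ij}$ have a common positive $C^3$ density $g$ that does not depend on $N$. The function $h=-g'/g$ and its first two derivatives grow at most polynomially.
\end{assump}

This is weaker than Assumption 3.1 of \cite{JCL21}, as we check in Appendix \ref{app:prior}. Let $F_g=\int h^2g$ be the Fisher information. For $\alpha\ge0$, define the transformed matrix
\[
\wt Y^{(\alpha)}_{ij}=\frac{h_\alpha(\sqrt NY_{ij})}{\sqrt{(\alpha^2+2\alpha+F_g)N}},\qquad h_\alpha(x)=h(x)+\alpha x .
\]
The next two theorems contain Theorems 3.2 and 3.3 of \cite{JCL21}.

\begin{thm}\label{thm:add}
In the additive model under Assumption \ref{assump}, almost surely,
\begin{itemize}
\item if $\lambda F_g>\sqrt{d_0}$, then $\mu_1(\wt Y^{(0)})\to(1+\lambda F_g)\big(1+\frac{d_0}{\lambda F_g}\big)$;
\item if $\lambda F_g\le\sqrt{d_0}$, then $\mu_1(\wt Y^{(0)})\to d_+$.
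\end{itemize}
\end{thm}

\begin{thm}\label{thm:mult}
In the multiplicative model under Assumption \ref{assump}, let
\[
\alpha_g=\frac{-\gamma F_g+\sqrt{4F_g+4\gamma F_g+\gamma^2F_g^2}}{2(1+\gamma)},\qquad
\lambda_g=\gamma+\frac{\gamma^2F_g}2+\frac{\gamma\sqrt{4F_g+4\gamma F_g+\gamma^2F_g^2}}2 .
\]
Then, almost surely,
\begin{itemize}
\item if $\lambda_g>\sqrt{d_0}$, then $\mu_1(\wt Y^{(\alpha_g)})\to(1+\lambda_g)\big(1+\frac{d_0}{\lambda_g}\big)$;
\item if $\lambda_g\le\sqrt{d_0}$, then $\mu_1(\wt Y^{(\alpha_g)})\to d_+$.
\end{itemize}
\end{thm}

\subsection{The transition for an uncorrelated spike}

After a Taylor expansion, both theorems are special cases of the following statement.

\begin{thm}\label{thm:general}
Let $Q$ be a noise matrix, $\bu$ a deterministic unit vector, $P=I-\bu\bu^T$, and $B=PQ$. Let $W=B+\bu\by^T$, where the random vector $\by\in\R^N$ satisfies:
\begin{itemize}
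\item[(i)] the pairs $(Q_j,y_j)$, $1\le j\le N$, are independent of one another;
\item[(ii)] $\E[y_jPQ_j]=0$ for all $j$;
\item[(iii)] $\|y_j-\E y_j\|_{L^p}\le C_pN^{-1/2}$ for all $j$ and $p<\infty$, and $\E\|\by\|^2\to1+\lambda_*$ for some real $\lambda_*$.
\end{itemize}
Then, almost surely,
\begin{equation}\label{eq:det}
\frac{\det(z-W^TW)}{\det(z-B^TB)}\to\frac{\theta(z)-\lambda_*}{1+\theta(z)}\qquad\text{for all real }z>d_+,
\end{equation}
and $\mu_1(W)\to J\big(\max(\lambda_*,\sqrt{d_0})\big)$.
\end{thm}

Theorem \ref{thm:general} is proved in Appendix \ref{app:general}, and Theorems \ref{thm:add} and \ref{thm:mult} in Appendix \ref{app:transform}.

\section{Main Result II - Weak Detection}\label{sec:weak}

The untransformed data $Y$ and the noise $X$ have the same $B$. Dividing \eqref{eq:det} for $Y$ by \eqref{eq:det} for $X$ shows that the ratio of the two characteristic polynomials tends to $1-\lambda/\theta(z)$. This determines the effect of the spike on the LSS.

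\begin{thm}\label{thm:clt}
Let $Y$ be either spiked model, with $0<\lambda<\sqrt{d_0}$ and any spikes with $\|\bu\|=\|\bv\|=1$.
\begin{itemize}
\item[(a)] If $f$ is analytic near $[d_-,d_+]$, then almost surely
\[
L_Y(f)-L_X(f)\to\Delta(f):=\sum_{\ell\ge1}\Big(\frac\lambda{\sqrt{d_0}}\Big)^\ell\tau_\ell(f).
\]
Hence, in the setting of \eqref{eq:null}, $L_Y(f)\Rightarrow\mathcal N(m_0(f)+\Delta(f),V(f))$.
\item[(b)] If $w_4>1$ and $f$ is not constant, then
\[
\frac{\Delta(f)^2}{V(f)}\le\frac{\lambda^2}{d_0}\Big(\frac1{w_4-1}-\frac12\Big)-\frac12\log\Big(1-\frac{\lambda^2}{d_0}\Big).
\]
Equality holds exactly for $f=C_1\phi_\lambda+C_2$ with $C_1\ne0$, where
\[
\phi_\lambda(x)=\frac\lambda{d_0}\Big(\frac2{w_4-1}-1\Big)x-\log\big(J(\lambda)-x\big).
\]
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:clt}.

\begin{rem}
This is Theorem 4.4 of \cite{JCL21}, with two adjustments that concern only the null CLT. First, the centering uses $M/N$ rather than $d_0$, which matters unless $M-d_0N\to0$. Second, the term $(w_4-3)\tau_2$ is printed there with a minus sign. The sign in \eqref{eq:null} is confirmed by $f(x)=x^2$, for which $\tau_2(f)=d_0$ and a direct count gives $\E L_X(f)=(w_4-2)M/N$.
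\end{rem}

\section{Conclusion and Future Works}\label{sec:conclusion}

The largest eigenvalue and the shift of the LSS are governed by one number, the limit of $\E\|W^T\bu\|^2$. The dependence between signal and noise that the transformation creates matters only through this number. We have treated a single spike and limits without rates. For the finite-rank results of \cite{JCL23}, the natural next step is to replace $\by$ by the matrix of components along all the spikes.

\appendix

\section{Proof of Theorems for improved PCA}\label{app:pca}

\subsection{Preliminaries}

Constants $C$ may depend on $p$ and on the parameter $t$ below, but not on $N$ or on any index. We use the following standard form of Burkholder's inequality.

\begin{lem}\label{lem:burk}
Let $\Phi$ be a function of independent random elements $\xi_1,\dots,\xi_n$, and let $\Phi_j$ be any function of $(\xi_k)_{k\ne j}$. Then, for $p\ge2$,
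\[
\|\Phi-\E\Phi\|_{L^p}^2\le C\sum_j\|\Phi-\Phi_j\|_{L^p}^2 .
\]
\end{lem}

\begin{proof}
Let $\E_j=\E[\,\cdot\mid\xi_1,\dots,\xi_j]$. The martingale differences $D_j=(\E_j-\E_{j-1})\Phi=(\E_j-\E_{j-1})(\Phi-\Phi_j)$ satisfy $\|D_j\|_{L^p}\le2\|\Phi-\Phi_j\|_{L^p}$. By the inequalities of Burkholder \cite{Burkholder} and Minkowski, $\|\sum_jD_j\|_{L^p}^2\le C\|\sum_jD_j^2\|_{L^{p/2}}\le C\sum_j\|D_j\|_{L^p}^2$.
\end{proof}

Suppose that $\bxi\in\R^M$ has independent centered entries with $\|\xi_i\|_{L^p}\le C_pN^{-1/2}$ for all $p$. Then, for a deterministic vector $\bw$ and a deterministic symmetric matrix $T$,
\begin{equation}\label{eq:forms}
\|\bw^T\bxi\|_{L^p}\le C\|\bw\|N^{-1/2},\qquad
\|\bxi^TT\bxi-\E\,\bxi^TT\bxi\|_{L^p}\le C\|T\|N^{-1/2}.
\end{equation}
Both bounds follow from Lemma \ref{lem:burk}, with $\Phi_i$ obtained by setting $\xi_i=0$. In the second case $\Phi-\Phi_i=\xi_i\big(2(T\bxi)_i-T_{ii}\xi_i\big)$, whose $L^p$ norm is at most $C\|T\|/N$ by the first bound.

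\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Since $Q^TQ-B^TB$ has rank at most one, interlacing and (F1) show that the empirical spectral measure of $B^TB$ tends to $\nu_{d_0}$. Together with $\|B\|\le\|Q\|$ and (F2), this gives $\|B\|^2\to d_+$ almost surely.

\begin{lem}\label{lem:key}
Fix $t>0$, and let $G=(B^TB+t)^{-1}$ and $m=\int(x+t)^{-1}\dd\nu_{d_0}(x)$. Then $\by^TG\by\to(1+\lambda_*)m$ almost surely.
\end{lem}

\begin{proof}
Let $\bb_j=PQ_j$. Delete the $j$-th column of $B$ and the $j$-th entry of $\by$ to obtain $B_{(j)}$ and $\by_{(j)}$, and set
\[
G_{(j)}=(B_{(j)}^TB_{(j)}+t)^{-1},\qquad
\bbe_j=B_{(j)}G_{(j)}\by_{(j)},\qquad
T_j=I-B_{(j)}G_{(j)}B_{(j)}^T=t(B_{(j)}B_{(j)}^T+t)^{-1}.
\]
These are independent of $(Q_j,y_j)$, and they satisfy $\|\bbe_j\|\le t^{-1/2}\|\by\|$ and $0\le T_j\le I$. With the index $j$ placed last, block inversion gives $G=(G_{(j)}\oplus0)+G_{jj}\bw\bw^T$, where $\bw=(-G_{(j)}B_{(j)}^T\bb_j,\,1)$. In terms of the residual $e_j=\bw^T\by=y_j-\bb_j^T\bbe_j$,
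\begin{equation}\label{eq:schur}
G_{jj}=\frac1{t+\bb_j^TT_j\bb_j},\qquad
(G\by)_j=G_{jj}e_j,\qquad
\by^TG\by=\by_{(j)}^TG_{(j)}\by_{(j)}+G_{jj}e_j^2 .
\end{equation}

\emph{Size of the terms.} Put $a_j=\E y_j$ and $\sigma_j=|a_j|+N^{-1/2}$. By (iii), $\sum_j\sigma_j^2\le C$ and $\|y_j\|_{L^p}\le C\sigma_j$, so $\|\by\|$ is bounded in every $L^p$ by Minkowski's inequality. Apply \eqref{eq:forms} to $Q_j$, conditionally on the other pairs. With $s_j=(t+N^{-1}\Tr PT_jP)^{-1}$, we get
\begin{equation}\label{eq:sizes}
\|e_j-a_j\|_{L^p}\le CN^{-1/2},\qquad\|G_{jj}-s_j\|_{L^p}\le CN^{-1/2}.
\end{equation}
The matrix $T_j-T_k$ has rank at most $2$ and norm at most $1$, so $|s_j-s_k|\le C/N$. Thus each $G_{jj}$ is within $CN^{-1/2}$ of the average $N^{-1}\Tr G$ in $L^2$. This average is bounded by $1/t$ and tends to $m$ almost surely. Hence $\max_j\|G_{jj}-m\|_{L^2}\to0$.

\emph{The mean.} By (i) and (ii), $\E[y_j\bb_j^T\bbe_j]=\E[y_j\bb_j]^T\E\bbe_j=0$, that is, $\E[y_je_j]=\E y_j^2$. The second identity in \eqref{eq:schur} now gives
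\[
\big|\E\,\by^TG\by-m\,\E\|\by\|^2\big|=\Big|\sum_j\E\big[(G_{jj}-m)y_je_j\big]\Big|
\le C\max_j\|G_{jj}-m\|_{L^2}\sum_j\sigma_j^2\to0 .
\]

\emph{The fluctuation.} Let $\Phi=\by^TG\by$ and $\Phi_j=\by_{(j)}^TG_{(j)}\by_{(j)}+s_ja_j^2$, which does not involve $(Q_j,y_j)$. By the third identity in \eqref{eq:schur},
\[
\Phi-\Phi_j=G_{jj}(e_j-a_j)(e_j+a_j)+(G_{jj}-s_j)a_j^2 .
\]
By \eqref{eq:sizes} and $G_{jj}\le1/t$, this has $L^4$ norm at most $C\sigma_jN^{-1/2}$. Lemma \ref{lem:burk} yields $\E|\Phi-\E\Phi|^4\le CN^{-2}$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Work on the almost sure event where $\|B\|^2\to d_+$ and Lemma \ref{lem:key} holds for every rational $t>0$. On this event $\|\by\|^2\le(\|B\|^2+1)\,\by^T(B^TB+1)^{-1}\by$ is bounded. So, for each $\varepsilon>0$ and all large $N$, the functions $\Psi_N(z)=\by^T(z-B^TB)^{-1}\by$ are analytic and locally uniformly bounded on $\C\setminus[0,d_++\varepsilon]$. By Lemma \ref{lem:key} and \eqref{eq:stieltjes},
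\[
\Psi_N(z)\to\frac{1+\lambda_*}{1+\theta(z)}
\]
for negative rational $z$. By Vitali's theorem the same holds for all $z\notin[0,d_+]$. Since $B^T\bu=0$, we have $W^TW=B^TB+\by\by^T$, and the left side of \eqref{eq:det} equals $1-\Psi_N(z)$. This proves \eqref{eq:det}.

Fix $z>d_+$. For large $N$, interlacing gives $\mu_2(W)\le\|B\|^2<z$, so the left side of \eqref{eq:det} has the sign of $z-\mu_1(W)$. Therefore $\mu_1(W)<z$ eventually if $\theta(z)>\lambda_*$, and $\mu_1(W)>z$ eventually if $\theta(z)<\lambda_*$. As also $\mu_1(W)\ge\|B\|^2\to d_+$, we conclude that $\mu_1(W)\to J(\max(\lambda_*,\sqrt{d_0}))$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:add} and \ref{thm:mult}}\label{app:transform}

Condition on the spikes and rescale them to unit length. This replaces $\lambda$ and $\gamma$ by deterministic sequences $\lambda_N\to\lambda$ and $\gamma_N=\sqrt{1+\lambda_N}-1\to\gamma$. With $x_{ij}=\sqrt NX_{ij}$, both models take the form
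\[
\sqrt NY_{ij}=x_{ij}+\sqrt Nu_i\eta_j,\qquad
\bet=\sqrt{\lambda_N}\,\bv\ \text{ (additive)},\qquad
\bet=\gamma_NX^T\bu\ \text{ (multiplicative)}.
\]
Let $x$ have density $g$. Let $q$ be a $C^2$ function such that $q,q',q''$ grow at most polynomially, $\E q(x)=0$, and $\E q(x)^2=1$. Put
\[
\kappa=\E q'(x),\qquad\rho=\E[xq(x)],\qquad Q_{ij}=N^{-1/2}q(x_{ij}),\qquad\wt Y_{ij}=N^{-1/2}q(\sqrt NY_{ij}).
\]
Then $Q$ is a noise matrix.

\medskip\noindent\emph{Step 1: Taylor expansion.} All bounds in this step hold almost surely for large $N$. By the moment bounds and Borel--Cantelli, $\max_{i,j}|x_{ij}|\le N^{o(1)}$. In the multiplicative model, \eqref{eq:forms} gives $\sqrt N\|\bet\|_\infty\le N^{o(1)}$ in the same way. So in both models
\[
\varepsilon_N:=\sqrt N\|\bu\|_\infty\|\bet\|_\infty\le N^{-\delta+o(1)},\qquad\|\bet\|=O(1).
\]
Let $W=Q+\kappa\bu\bet^T$ and $\mathcal E_{ij}=N^{-1/2}(q'(x_{ij})-\kappa)$. Taylor's formula gives
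\[
\wt Y-W=\sqrt N\diag(\bu)\,\mathcal E\diag(\bet)+\mathcal R,\qquad
|\mathcal R_{ij}|\le N^{1/2+o(1)}(u_i\eta_j)^2\le N^{o(1)}\varepsilon_N|u_i\eta_j| .
\]
The matrix $\mathcal E$ is a constant multiple of a noise matrix, so by (F2) the first term has norm $O(\varepsilon_N)$. The Frobenius norm of $\mathcal R$ is at most $N^{o(1)}\varepsilon_N\|\bet\|$. Hence $\|\wt Y-W\|\to0$.

\medskip\noindent\emph{Step 2: The effective SNR.} We have $W=PQ+\bu\by^T$ with $\by=Q^T\bu+\kappa\bet$. In the additive model,
\[
y_j=\bu^TQ_j+\kappa\sqrt{\lambda_N}\,v_j,\qquad\E[y_jQ_j]=\frac{\bu}N,\qquad\E\|\by\|^2=1+\kappa^2\lambda_N .
\]
In the multiplicative model,
\[
y_j=\bu^T(Q_j+\kappa\gamma_NX_j),\qquad\E[y_jQ_j]=\frac{1+\kappa\rho\gamma_N}N\,\bu,\qquad\E\|\by\|^2=1+2\kappa\rho\gamma_N+\kappa^2\gamma_N^2 .
\]
Condition (i) of Theorem \ref{thm:general} holds because $(Q_j,y_j)$ is a function of $X_j$. Condition (ii) holds because $P\bu=0$, and (iii) follows from \eqref{eq:forms}. With Step 1, we obtain $\mu_1(\wt Y)\to J(\max(\lambda_q,\sqrt{d_0}))$ almost surely, where
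\begin{equation}\label{eq:snr}
\lambda_q=\kappa^2\lambda\quad\text{(additive)},\qquad\lambda_q=\gamma\kappa(2\rho+\gamma\kappa)\quad\text{(multiplicative)}.
\end{equation}

\medskip\noindent\emph{Step 3: The constants.} If $\psi$ and $\psi'$ grow at most polynomially, then $\psi g$ and $(\psi g)'=(\psi'-\psi h)g$ are integrable, so $\E\psi'(x)=\E[\psi(x)h(x)]$. Taking $\psi=1,x,h$ gives $\E h=0$, $\E[xh]=1$, and $\E h'=F_g$. Write $a=1+\alpha$ and $b=F_g+\alpha$. Then $\E h_\alpha^2=\alpha^2+2\alpha+F_g=b+\alpha a$. Thus $\wt Y^{(\alpha)}$ corresponds to $q=h_\alpha/\sqrt{b+\alpha a}$, for which
\[
\kappa=\frac b{\sqrt{b+\alpha a}},\qquad\rho=\frac a{\sqrt{b+\alpha a}} .
\]
For $\alpha=0$ we get $\kappa^2=F_g$, which proves Theorem \ref{thm:add}.

The number $\alpha=\alpha_g$ is the positive root of $(1+\gamma)\alpha^2+\gamma F_g\alpha=F_g$, that is, of $b=\alpha(a+\gamma b)$. Hence $b+\alpha a=\alpha(2a+\gamma b)$, and
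\[
\lambda_q=\frac{\gamma b(2a+\gamma b)}{b+\alpha a}=\frac{\gamma b}\alpha=\gamma(a+\gamma b)=\gamma+\gamma^2F_g+\gamma(1+\gamma)\alpha_g=\lambda_g .
\]
This proves Theorem \ref{thm:mult}.\qed

\begin{rem}[Optimal entrywise transformation]
Formula \eqref{eq:snr} also shows that no other admissible $q$ does better. In $L^2(g)$ we have $\|q\|=1$ and $\kappa=\langle q,h\rangle$, so $\kappa^2\le F_g$. In the multiplicative model, $\lambda_q=\gamma\langle q,h\rangle\langle q,k\rangle$ with $k=2x+\gamma h$. The largest eigenvalue of this quadratic form in $q$ is $\frac\gamma2(\langle h,k\rangle+\|h\|\|k\|)=\lambda_g$.
\end{rem}

\subsection{The spherical prior and the i.i.d.\ prior}\label{app:prior}

The conditions on the noise in \cite[Assumption 3.1]{JCL21} include ours. The spikes there are either uniform on the unit spheres, or have i.i.d.\ centered entries with $\E\|\bu\|^2=\E\|\bv\|^2=1$ and
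\[
\E|u_i|^p,\ \E|v_j|^p\le C_pM^{-1-(p-2)\phi}\qquad(p=3,4,\dots)
\]
for some $\phi>1/4$. The spherical prior obeys the same bound with $\phi=1/2$.

For $0<\phi'<\phi$, Markov's inequality gives $\mathbb P(\|\bu\|_\infty>N^{-\phi'})\le CN^{2\phi-p(\phi-\phi')}$. For the i.i.d.\ prior, Rosenthal's inequality \cite{Rosenthal} gives
\[
\E\big|\|\bu\|^2-1\big|^p\le C\big((M\E u_1^4)^{p/2}+M\E|u_1|^{2p}\big)\le CN^{-p\phi}.
\]
Both bounds are summable for large $p$, and they also hold for $\bv$. Taking $\phi'>1/4$ yields Assumption \ref{assump}. In the multiplicative model any $\phi>0$ suffices.

For these priors the conclusions do not depend on how different values of $N$ are coupled. Indeed, they hold when the models for different $N$ are independent, and then the second Borel--Cantelli lemma makes the probabilities of any fixed deviation summable.

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

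\subsection{The shift of the mean}

Condition on the spikes. Theorem \ref{thm:general} with $Q=X$ applies to $W=X$, with $\by=X^T\bu$ and $\lambda_*=0$. It also applies to $W=Y$, with $\by=X^T\bu+\sqrt\lambda\,\bv$ or $\by=\sqrt{1+\lambda}\,X^T\bu$, and $\lambda_*=\lambda$. Conditions (i)--(iii) are checked as in Step 2 above with $q(x)=x$. That step uses no bound on $\|\bu\|_\infty$ or $\|\bv\|_\infty$.

Let $S_Z=ZZ^T$ if $M\le N$ and $S_Z=Z^TZ$ otherwise. Since $B=PX$ in both applications, \eqref{eq:det} gives, almost surely,
\begin{equation}\label{eq:ratio}
D_N(z):=\frac{\det(z-S_Y)}{\det(z-S_X)}\to1-\frac\lambda{\theta(z)}
\end{equation}
for $z>d_+$. The matrix $S_Y-S_X$ has rank at most $2$ and bounded norm, so
\[
|D_N(z)|=\big|\det\big(I-(z-S_X)^{-1}(S_Y-S_X)\big)\big|\le\big(1+C\|(z-S_X)^{-1}\|\big)^2 .
\]
By (F2), (F3), and Vitali's theorem, \eqref{eq:ratio} holds locally uniformly on $\C\setminus[d_-,d_+]$. The limit has no zeros there, because $|\theta(z)|>\sqrt{d_0}>\lambda$.

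Let $\Gamma$ be the ellipse $\{J(\theta):|\theta|=R\}$, with $R>\sqrt{d_0}$ so close to $\sqrt{d_0}$ that $f$ is analytic on and inside $\Gamma$. For large $N$ all $\mu_i(X)$ lie inside $\Gamma$, and the argument principle gives
\[
\sum_{\mu_i(Y)\text{ inside }\Gamma}f(\mu_i(Y))-\sum_{i=1}^Kf(\mu_i(X))
=\frac1{2\pi\ii}\oint_\Gamma f\,\frac{D_N'}{D_N}\,\dd z
\to\frac1{2\pi\ii}\oint_{|\theta|=R}f(J(\theta))\sum_{\ell\ge1}\frac{\lambda^\ell}{\theta^{\ell+1}}\,\dd\theta .
\]
Shrink the circle to $\theta=\sqrt{d_0}\,e^{\ii\varphi}$, where $J(\theta)=1+d_0+2\sqrt{d_0}\cos\varphi$. The limit is then seen to be $\Delta(f)$. For $f=1$ the left side is an integer and $\Delta(1)=0$, so eventually every $\mu_i(Y)$ lies inside $\Gamma$. The left side therefore equals $L_Y(f)-L_X(f)$. The CLT follows from \eqref{eq:null} and Slutsky's lemma. This proves (a).

\subsection{The optimal test function}

For completeness we recall the argument of \cite{CL,JCL21}. Put $r=\lambda/\sqrt{d_0}$, $c_1=w_4-1$, and $c_\ell=2\ell$ for $\ell\ge2$. Then $\Delta(f)=\sum_{\ell\ge1}r^\ell\tau_\ell(f)$ and $V(f)=\sum_{\ell\ge1}c_\ell\tau_\ell(f)^2$. By the Cauchy--Schwarz inequality, $\Delta(f)^2/V(f)\le\sum_{\ell\ge1}r^{2\ell}/c_\ell$, which is the bound in (b). Equality holds exactly when $(\tau_\ell(f))_{\ell\ge1}$ is proportional to $(r^\ell/c_\ell)_{\ell\ge1}$.

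At $x=1+d_0+2\sqrt{d_0}\cos\varphi$,
\[
-\log(J(\lambda)-x)=-\log\Big(\frac{d_0}\lambda\,|1-re^{\ii\varphi}|^2\Big)=\log\frac\lambda{d_0}+2\sum_{\ell\ge1}\frac{r^\ell}\ell\cos(\ell\varphi).
\]
Hence $\tau_\ell(\phi_\lambda)=2r^\ell/c_\ell$ for every $\ell\ge1$. These coefficients determine a function on $[d_-,d_+]$ up to an additive constant, which proves (b).\qed

\end{document}
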